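# DriftShaper: Hiding Entire Self-Clocked Flows with a Small Slowdown and Nearly Optimal Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private traffic shaping bounds what an observer learns from packet sizes and timing, but long flows are expensive to protect. In NetShaper, keeping the privacy loss fixed over $n$ intervals takes noise that grows as $\sqrt n$. We show that this cost falls exponentially for *self-clocked* flows, which send a fixed sequence of bounded-size rounds and wait for each round to complete before starting the next.

We present DriftShaper, an online, lossless shaper for a link without a capacity limit. It needs no traffic profile and gives $(\varepsilon,\delta)$-differential privacy to the presence and content of any flow of at most $n$ rounds. It slows flows by a factor of about $1+\eta$. Its expected padding is $\gamma$ per round plus $\alpha$ per time slot for the whole tunnel, in units of the maximum round size. For small fixed $\eta,\gamma$, for $\varepsilon\le1$, and for $\delta$ at most a small multiple of $(\varepsilon/\ln n)^4$, it achieves
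$$\alpha=O\big((\sqrt{L\ln n}+L\ln^2L)/\varepsilon\big),\qquad L=\ln(1/\delta).$$
Under the same conditions, every online shaper needs $\alpha=\Omega((\sqrt{L\ln n}+L)/\varepsilon)$. Replacing the slowdown by a fixed deadline restores the $\sqrt n$ cost when $\delta=(\varepsilon/n)^4$.

## 1 Introduction

Encryption does not hide how much an application sends or when it sends it. Traffic shaping closes this side channel by delaying payload and adding dummy bytes. NetShaper [1] showed how to shape with differential privacy (DP) and without profiling. It also showed that the flows in a tunnel can share the cost of the noise.

Two obstacles remain. The first is duration. NetShaper answers one noisy query per interval, so its privacy loss grows with the square root of a stream's length. Its authors report that settings with strong formal guarantees are far more expensive than settings that merely defeat current classifiers.

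The second is feedback. The analysis treats the input stream as fixed, but an interactive application sends its next request only after its last one is answered. In a shared queue, one flow can therefore change the future traffic of all the others.

These obstacles lead to two questions. Can a tunnel hide an entire interactive flow without paying for each of its intervals? If so, what is the least padding it needs?

We answer both for self-clocked flows, whose rounds have sizes that do not depend on when they are served. We change the latency guarantee: a flow may fall behind its unshaped schedule by an $\eta$ fraction of its age. For a non-interactive stream, this would allow the tunnel to send geometrically growing batches. An interactive flow cannot be batched. It has one round outstanding, its next round is unknown, and it must be served in almost every slot. The tunnel must therefore carry up to $n$ unpredictable rounds of a flow at the privacy cost of about $\ln n$ queries.

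**Contributions.** All results assume rounds of bounded size and no limit on link capacity. Exact parameter ranges are in §2.3.

(i) We design a shaper that hides entire self-clocked flows with arbitrary start times, lengths and contents. For fixed slowdown and per-round padding, its shared padding depends on the flow length as $\sqrt{\ln n}$ (§3).

(ii) We give a variant with polylogarithmic shared padding on self-clocked flows. It delays each round by at most one slot and stays private even when applications react to their own timing (§4).

(iii) For sufficiently small $\delta$, we prove that the first shaper is optimal among online shapers up to a factor $O(\ln^2\ln(1/\delta))$. It is optimal up to a constant when $\delta$ is not too small. We also show that a fixed deadline does not allow these savings (§5).

## 2 Model and Overview

### 2.1 Self-Clocked Flows

Time is divided into slots $t=0,1,\dots$. A *flow* $f$ has a start slot $s_f$ and $\ell_f\in\{1,\dots,n\}$ rounds, with sizes $a_f(0),\dots,a_f(\ell_f-1)\in[0,1]$. We set $a_f(k)=0$ for $k\ge\ell_f$. The *age* of $f$ in slot $t$ is $t-s_f$. A *workload* is any finite multiset of flows. We make no statistical assumption about it.

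Round 0 is released at the start of slot $s_f$. In each slot, the shaper transmits any amount of the released rounds and may *complete* any round that it has fully transmitted. Round $k+1$ is released at the start of the slot after round $k$ completes.

Shapers are online. They learn a round's size at its release, and they learn that a flow has ended when no further round is released. In slot $t$ the tunnel emits a volume $y_t$, which must be at least the payload transmitted.

The *lag* of round $k$ is its completion slot minus $s_f+k$. Let $R_T$ be the number of rounds with $s_f+k<T$, and let $P_T$ be their total size.

**Definition 1.** A shaper has *slowdown* $\eta$ if round $k$ of every flow has lag at most $\lceil\eta(k+1)\rceil$. It has *deadline* $D$ if every lag is at most $D$. These bounds must hold with probability one. It has *overhead* $(\gamma,\alpha)$ if, for every workload and every $T$,
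$$\mathbb E\sum_{t<T}y_t\le P_T+\gamma R_T+\alpha T.\tag{1}$$

With $m$ concurrent flows, each pays about $\gamma+\alpha/m$ per slot. Thus $\alpha$ determines how many flows must share a tunnel before privacy becomes cheap.

### 2.2 Threat Model

As in [1], the endpoints are trusted, and payload cannot be told apart from padding. The adversary knows the shaper and sees the entire sequence $y=(y_t)$.

**Definition 2.** A shaper is $(\varepsilon,\delta)$-DP if $\Pr[y\in E]\le e^\varepsilon\Pr[y'\in E]+\delta$ for every event $E$, whenever $y$ and $y'$ are its outputs on workloads that differ by adding or removing one flow.

This protects a flow's existence, start time, length and round sizes together. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $L=\ln(1/\delta)$. The symbols $c_0$ and $C$ denote positive absolute constants.

### 2.3 Results

**Theorem 1.** *Let $0<\eta\le\gamma\le1/200$, $n\ge\eta^{-2}$ and $\delta\le(\varepsilon\eta/\ln n)^4$. Let $\alpha^\ast$ be the infimum of $\alpha$ over all $(\varepsilon,\delta)$-DP shapers with slowdown $\eta$ and overhead $(\gamma,\alpha)$. Then*
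$$\frac{c_0}{\varepsilon}\left(\sqrt{\frac{L\ln n}{\eta}}+L\right)\le\alpha^\ast\le\frac{C\ln(1/\eta)}{\gamma^2\varepsilon}\left(\sqrt{\frac{L\ln n}{\eta}}+L\ln^2L\right).$$

For fixed $\eta$ and $\gamma$, this gives $\alpha^\ast=\Theta(\sqrt{L\ln n}/\varepsilon)$ whenever $L\ln^4L\le\ln n$. The lower bound $\Omega(L/\varepsilon)$ holds already for one-round flows. So when $n\le1/\delta$, hiding an entire flow takes at most $O(\ln^2L)$ times the shared padding needed to hide one message.

**Theorem 2.** *Let $\gamma\le1/50$, $n\ge3$ and $\delta\le(\varepsilon/n)^4$. Let $D\ge1$ be an integer with $n\ge17000DL$. Every $(\varepsilon,\delta)$-DP shaper with deadline $D$ and overhead $(\gamma,\alpha)$ has $\alpha\ge c_0\sqrt{nL/D}/\varepsilon$.*

For example, fix $\varepsilon,\eta,\gamma,D$ and take $\delta=(\varepsilon/n)^4$. A deadline then costs $\Omega(\sqrt{n\ln n})$ per slot, while a slowdown costs $O(\ln n\,(\ln\ln n)^2)$.

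Call a flow *timing-aware* if its round sizes and its length may depend on its own random coins and on the completion times of its earlier rounds. It still has a fixed start slot and at most $n$ rounds of size at most 1.

**Theorem 3.** *For $\eta,\gamma\in(0,1]$ and $n\ge2$, there is a shaper with slowdown $\eta$ that has the following properties.*

1. *Every round completes in the slot of its release or in the next slot.*
2. *It is $(\varepsilon,\delta)$-DP even on timing-aware flows.*
3. *On self-clocked flows, $\mathbb E\sum_{t<T}y_t\le(1+\eta)P_T+\gamma R_T+\alpha T$, where $\alpha\le C\ln^{5/2}\!\big(n/(\gamma\delta)\big)/(\eta\varepsilon)$.*

### 2.4 Key Ideas

**A random clock for each flow.** Each flow runs at a slightly different random speed. At age $x$, its position is spread over $\Theta(\eta x)$ rounds. Whatever the flow contains, its expected traffic then changes slowly, and $O(\ln n)$ samples describe it.

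**Carrying demand up a tree.** Flows of different ages are sampled at different time scales. Paying for noise at every scale would lose a further power of $\ln n$. We instead leave small demands unallocated and carry them forward until they exceed the noise.

**Checkpoints against feedback.** When capacity runs short, older flows wait. At each of its sampling times, however, every flow is at exactly the position given by its own clock. One flow therefore never changes the samples of another.

### 2.5 Tools from Differential Privacy

**Bounded noise.** Dagan and Kur [2, Theorem 1.1] answer $k$ adaptive queries of sensitivity $\Delta$ with $(\varepsilon,\delta)$-DP by adding i.i.d. noise of magnitude at most $C\Delta\sqrt{kL}/\varepsilon$. They require $L\le k/(\log^2k\,\log^4\log k)$. Applying their result with $k+CL\ln^4(2+L)$ queries gives, for every $k$, noise supported on $[-q,q]$ with
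$$q\le C\Delta\big(\sqrt{kL}+L\ln^2(2+L)\big)/\varepsilon.\tag{2}$$
Queries that agree on the two inputs being compared do not count toward $k$, since the analyst can simulate their answers.

**Group privacy** [3]. Inputs that are $k$ changes apart have $(k\varepsilon,ke^{k\varepsilon}\delta)$-indistinguishable outputs.

**Rare changes.** Suppose two random variables are $(\varepsilon,\delta/2)$-indistinguishable, and each is changed on an event of probability at most $\delta/8$. The results are $(\varepsilon,\delta)$-indistinguishable, because $(1+e)/8<1/2$.

## 3 Differentially Private Shaping with Slowdown

This section proves the upper bound of Theorem 1.

### 3.1 Building the Shaper

A *dyadic interval of level $j$* is a set of slots $[k2^j,(k+1)2^j)$. It is *left* or *right* according to which half of its parent it forms. We use levels $0,\dots,J$, where $J=\lceil\log_2n\rceil$. For a quantity $w_I$ indexed by intervals, $w_j(t)$ denotes its value on the level-$j$ interval containing $t$.

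**Step 1: Frames and clocks.** Fix $h\in(0,1/2]$. A dyadic interval $I\subseteq[s_f,\infty)$ that starts at age $x$ is *admissible* for $f$ if $|I|=1$ or $|I|\le hx$. The maximal admissible intervals partition $[s_f,\infty)$. Those with $x<2\ell_f$ are the *frames* of $f$. Let $\mathcal T_f$ be the set of intervals of level at most $J$ that contain a frame of $f$.

**Lemma 1.** *The frames of $f$ have level at most $J$. They cover an initial segment of $[s_f,\infty)$ of length between $2\ell_f$ and $3\ell_f$. Moreover,*
$$|\mathcal T_f|\le N:=(J+1)(2/h+4).$$

*Proof.* A frame has length at most $\max(1,2h\ell_f)\le\ell_f$, which gives the first two claims. The parent of a frame $I$ is not admissible and starts at age at least $x-|I|$. Hence $2|I|>h(x-|I|)$. All frames of level at most $j$ therefore lie within the first $(2/h+2)2^j$ slots of the flow. These slots meet at most $2/h+4$ intervals of level $j$. ∎

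For the rest of this section, set
$$g=\gamma/24,\qquad u=\eta/24,\qquad h=gu,\qquad\beta=\delta/(8N).$$
Let $q$ be the noise bound (2) for $\lceil2N\rceil$ queries of sensitivity 4 at privacy $(\varepsilon,\delta/2)$. Define
$$M=\frac2{g^2}\ln\frac2{\beta gu},\qquad A=\frac{32q}g\ln\frac4u+\frac2g\ln\frac4{\beta u}.$$

Each flow independently draws $u_f$ uniformly from $[u,2u]$. Its *clock* is
$$\pi_f(x)=x-\lfloor u_fx\rfloor=\lceil(1-u_f)x\rceil.$$
The scheduler will maintain the following invariant.

> **Checkpoint invariant.** At a frame boundary of age $x$, flow $f$ has completed exactly $\min(\ell_f,\pi_f(x))$ rounds.

Frames can then be recognized online. If $f$ is still running at such a boundary, then $x<2\ell_f$, because $\pi_f(x)\ge x/2$. Otherwise the shaper already knows $\ell_f$.

**Lemma 2.** *Let $I$ be a frame of $f$ that starts at age $x$, and let $0\le r<|I|$. Both $\mathbb E\,a_f(\pi_f(x)+r)$ and $\mathbb E\,a_f(\pi_f(x+r))$ are within $g$ of $\mathbb E\,a_f(\pi_f(x))$.*

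*Proof.* We may assume $r>0$, so $r\le hx$. The variable $(1-u_f)x$ is uniform on an interval of length $ux$. Each of $(1-u_f)x+r$ and $(1-u_f)(x+r)$ is uniform on an interval at least as long, of which length at most $r$ lies outside the first. The total variation distances are thus at most $r/(ux)\le g$. Apply the function $a_f(\lceil\cdot\rceil)$, which takes values in $[0,1]$. ∎

**Step 2: Reservations and capacity.** The *group* of $I$ consists of the $m_I$ flows that have $I$ as a frame. Membership does not depend on any randomness. Write $x_f$ for a member's age at the start of $I$. The group's *reservation* is
$$w_I=\sum_{f\text{ in the group}}\big(a_f(\pi_f(x_f))+2g\big).$$
By the invariant, the shaper knows $w_I$ at the start of $I$.

Reservations are converted to *capacities* $c_I$. The *balance* of a level-$j$ interval is the average unallocated demand within it:
$$\sigma_I=\frac1{|I|}\sum_{t\in I}\sum_{i\le j}\big(w_i(t)-c_i(t)\big).$$
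At the start of $I$, the shaper draws fresh noise $z_I\in[-q,q]$ and sets
$$d_I=\begin{cases}w_I&\text{if $I$ is left},\\ w_I+\sigma_{I^-}&\text{if $I$ is right, with left sibling $I^-$},\end{cases}\qquad c_I=\max(0,\,d_I+z_I-q).\tag{3}$$

**Proposition 1.** *The following hold for all nonnegative reservations and all noise values in $[-q,q]$.*

*(a) For every $T$, $\ \sum_{t<T}\sum_{j\le J}c_j(t)\le\sum_{t<T}\sum_{j\le J}w_j(t)$.*

*(b) In every interval of level $j\le J$, at most a $u/2$ fraction of the slots satisfy*
$$\sum_{i\le j}\big(w_i(t)-(1+3g)c_i(t)\big)>A/2.$$

The balances stay within $[-4q,4q]$, and a concave potential charges their fluctuations to the factor $1+3g$. This is why $A/q$ does not depend on the depth of the tree. Appendix A gives the proof.

**Step 3: Scheduling.** The group of $I$ executes $|I|-\lfloor u|I|\rfloor$ *steps*, numbered from 0. Step $r$ contains round $\pi_f(x_f)+r$ of each member $f$ for which
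$$\pi_f(x_f)+r<\min\big(\ell_f,\ \pi_f(x_f+|I|)\big).$$
Steps may be empty. The volume of step $r$ is at most
$$V_I(r):=\sum_f a_f(\pi_f(x_f)+r)\le m_I.$$

In slot $t$, the shaper visits the intervals containing $t$ in order of increasing level. Let $b_i(t)$ be the volume that level $i$ sends from the shared capacity. Level $j$ is *open* if
$$\sum_{i<j}b_i(t)\le(1+3g)\sum_{i<j}c_i(t)+A,$$
and *closed* otherwise. A group with steps remaining normally acts as follows.

- If closed, it waits.
- If open and *small* ($m_I\le M$), it sends its whole current step.
- If open and *large* ($m_I>M$), it sends what remains of its current step, up to volume $w_I$.

When an open group has sent all of its current step, the rounds of that step complete together. A slot in which the group has steps remaining but completes none is *lost*.

If the normal action would bring the number of lost slots above $\lfloor u|I|\rfloor$, the group *fails* instead. From that slot on, it completes one step per slot. Its volume is then counted as *surplus* and is not included in $b$. The tunnel emits
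$$y_t=(1+3g)\sum_{j\le J}c_j(t)+A+M+2q+\operatorname{surplus}(t).\tag{4}$$

**Proposition 2.** *The shaper maintains the checkpoint invariant and has slowdown $\eta$. The volume $y_t$ always covers the payload transmitted.*

*Proof.* A group loses at most $\lfloor u|I|\rfloor$ slots, so it completes all its steps within $I$. These steps suffice for the invariant, since $\pi_f(x+|I|)-\pi_f(x)\le|I|-\lfloor u|I|\rfloor$.

Round $k=\pi_f(x)+r$ completes by age $x+r+\lfloor u|I|\rfloor$. Its lag is at most $\lfloor u_fx\rfloor+\lfloor u|I|\rfloor\le3ux\le6uk\le\eta k$.

Finally, let $j$ be the highest open level in slot $t$. It exists because level 0 is always open. Higher levels use no shared capacity, and $b_j(t)\le\max(M,w_j(t))$. Appendix A shows that $w_I\le d_I\le c_I+2q$. Together with the openness condition, this shows that (4) covers the payload. ∎

### 3.2 Privacy Analysis

Surplus is visible to the adversary, and a long flow may coexist with many failures. Only failures in the $N$ intervals of $\mathcal T_f$ can reveal anything further about $f$.

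**Proposition 3.** *On every workload, each group fails with probability at most $\beta$.*

The main point is that the open slots of $I$ are determined by flows with frames strictly inside $I$. Those flows are not members of $I$, so their clocks are independent of its members' clocks. Appendix B gives the proof.

**Proposition 4.** *The shaper is $(\varepsilon,\delta)$-DP.*

*Proof.* Compare a workload with the same workload plus a flow $f$. Give the common flows the same clocks in both runs.

First fix all clocks. The reservations are then fixed, whatever the scheduler does. View the values $d_I+z_I$, ordered by start slot, as answers to adaptive queries. In any slot, $f$ contributes at most $1+2g\le2$ to $\sum_jw_j(t)$. Given the same earlier answers, the earlier capacities agree, so $d_I$ differs between the runs by at most 4. It differs only if $I$ or its left sibling belongs to $\mathcal T_f$, which happens for at most $2N$ intervals. By (2), the two arrays of capacities are $(\varepsilon,\delta/2)$-indistinguishable.

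Let $y^\circ$ be (4) without the surplus of intervals in $\mathcal T_f$. The surplus of $I$ is determined by the capacities and by the flows, with their clocks, that have a frame contained in $I$. If $I\notin\mathcal T_f$, these flows do not include $f$. Hence $y^\circ$ is the same function of the capacities in both runs. Its two distributions are $(\varepsilon,\delta/2)$-indistinguishable, and they remain so after averaging over the clocks.

In each run, Proposition 3 gives $\Pr[y\ne y^\circ]\le N\beta=\delta/8$. The rule for rare changes completes the proof. ∎

### 3.3 Bandwidth Overhead

**Proposition 5.** *The shaper has overhead $(\gamma,\,A+M+2q)$.*

*Proof.* Consider a flow that contributes $R$ rounds to $R_T$ and volume $P\le R$ to $P_T$. By Lemma 1, its frames occupy $\rho\le3R$ slots before $T$. By Lemma 2, its expected reservation in the slot of age $x<\rho$ is at most $\mathbb E\,a_f(\pi_f(x))+3g$.

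Over these ages, $\pi_f(x)\le x$, and the clock repeats a value at most $2u\rho$ times. Therefore $\sum_{x<\rho}a_f(\pi_f(x))\le P+2u\rho$. Since $u\le g$, the flow reserves at most $P+15gR$ in expectation.

The expected surplus of a group in any slot is at most $\beta m_I\le gm_I$. This adds at most $3gR$ per flow. Finally,
$$(1+3g)(P+15gR)+3gR\le P+\gamma R.$$
Sum over the flows and apply Proposition 1(a) to (4). ∎

Under the hypotheses of Theorem 1, $N=O(\ln n/(\eta\gamma))$ and $\ln(1/(\beta gu))=O(L)$. Thus
$$A+M+2q=O\big(q\ln(1/\eta)/\gamma+L/\gamma^2\big).$$
Substituting (2) proves the upper bound of Theorem 1.

**Limitations.** This shaper may pause a flow for a small constant fraction of the flow's age. Its privacy proof requires that pauses do not change round sizes. Its padding of $\gamma$ per round is significant for flows whose rounds are mostly tiny. The next section addresses these three points at a polylogarithmic cost.

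## 4 A Tunnel for Timing-Aware Flows

In the second shaper, no flow ever waits for another. We reset the parameters to
$$g=\eta/10,\qquad\tau=\gamma/10,\qquad\kappa=\ln(2/\tau)/g,\qquad h=g/\kappa.$$

**Pacing.** Each flow draws $\xi_f\in[0,2g]$ with density proportional to $e^{-\kappa|\xi-g|}$. It also draws an independent uniform phase $\phi_f\in[0,1)$. Its clock is
$$\pi_f(x)=\lfloor e^{-\xi_f}(x+\phi_f)\rfloor.$$
Its pending round is sent and completed at age $x$ exactly when $\pi_f(x+1)>\pi_f(x)$. Let $U_t$ be the total payload sent in slot $t$.

**Reservations.** Frames are defined as before, with the new $h$. They can again be recognized online, because $\pi_f(x)\ge\lfloor x/2\rfloor$. Set
$$w_I=\sum_f\big(a_f(\pi_f(x_f))+\tau\big),\qquad W_t=\sum_{j\le J}w_j(t),\qquad E_t=U_t-(1+4g)W_t.$$

**Alarm.** Timing-aware flows can resynchronize, so we monitor the shortfall $E_t$. Divide time into epochs of $n$ slots. In each epoch, run a fresh copy of AboveThreshold [3, Theorem 3.23] on the values $E_t$. Use threshold $B/2$, Laplace threshold noise of scale $48/\varepsilon$, and Laplace query noise of scale $96/\varepsilon$. This is $(\varepsilon/12)$-DP for queries of sensitivity 2. Here
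$$B=C\big(g^{-1}\ln n+\varepsilon^{-1}\ln(n/\delta)\big)$$
for a sufficiently large $C$.

**Output.** Use (2) twice, at privacy $(\varepsilon/3,\delta/4)$ and sensitivity 2. This gives noise $z_I\in[-q,q]$ for $\lceil N\rceil$ queries and noise $z'_t\in[-q',q']$ for $3n$ queries. Set
$$\hat y_t=\begin{cases}(1+4g)\sum_{j\le J}\big(w_j(t)+z_j(t)+q\big)+B&\text{before this epoch's alarm},\\ U_t+z'_t+q'&\text{from the alarm to the epoch's end}.\end{cases}$$
The tunnel emits $y_t=\max(\hat y_t,U_t)$. Appendix C proves that this shaper satisfies Theorem 3.

## 5 Limits on All Online Shapers

Both lower bounds follow from one proposition.

**Proposition 6.** *Let $0=n_0<n_1<\dots<n_K\le n$ be integers whose differences $\lambda_k=n_k-n_{k-1}$ are nondecreasing. Suppose an $(\varepsilon,\delta)$-DP shaper with overhead $(\gamma,\alpha)$ completes every round of index below $n_k$ with lag at most $\lambda_k/100$, for each $k$. If $\gamma\le1/50$, $L\ge4$, $K\ge169L$ and $\delta\le(\varepsilon/K)^4$, then*
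$$\alpha\ge c_0\sqrt{KL}/\varepsilon.$$
*This remains true if (1) is weakened by an additive constant independent of the workload and of $T$.*

An efficient shaper reveals what fraction of the flows is active in each of $K$ blocks. A fingerprinting attack then detects an individual flow. Random flow lengths prevent the shaper from padding the short early blocks for free. Appendix D gives the proof.

**Proof of Theorem 2.** Take $\lambda_k=100D$ and $K=\lfloor n/(100D)\rfloor$. ∎

**Proof of the lower bound in Theorem 1.** Let $G=\lfloor L/(4\varepsilon)\rfloor\ge1$. Consider $G$ flows that start at $t$, each with one round of size 1. They force $y_t+y_{t+1}\ge G$. By group privacy, the empty workload has
$$\Pr[y_t+y_{t+1}<G]\le Ge^{G\varepsilon}\delta\le(L/4)\delta^{1/2}\le1/2.$$
Hence $\alpha\ge G/4=\Omega(L/\varepsilon)$.

Next, set $\lambda_k=\lceil200(\eta n_{k-1}+1)\rceil$. Since $\eta\le1/200$, rounds of index below $n_k$ have lag at most $\eta n_k+1\le\lambda_k/100$. By induction, $\eta n_k+1\le(1+201\eta)^k$. Thus $n_K\le n$ for
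$$K=\lfloor\ln(1+\eta n)/(201\eta)\rfloor.$$
As $n\ge\eta^{-2}$, we have $\lfloor\ln n/(402\eta)\rfloor\le K\le\ln n/\eta$. If $K\ge169L$, Proposition 6 gives $\alpha=\Omega(\sqrt{L\ln n/\eta}/\varepsilon)$. Otherwise $\sqrt{L\ln n/\eta}=O(L)$, and the first bound suffices. ∎

## 6 Related Work

**Private traffic shaping.** NetShaper [1] is the closest work. We take from it the shared tunnel, the goal of avoiding profiles, and the idea of making noisy queries to unserved demand. Its latency guarantee is an expiry time, which differs from our slowdown. Xiong et al. [10] protect single events on infinite streams. Zhang et al. [11] apply DP to video traces, and Pacer [12] shapes traffic according to profiles. Feghhi and Leith [13] reduce padding by shaping aggregated traffic. Liu et al. [14] study leakage through a rate-distortion function. To our knowledge, no earlier profile-free shaper gives DP to entire interactive flows with small per-round padding and polylogarithmic shared padding.

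**Continual observation.** Dyadic noise goes back to Dwork et al. [5] and Chan et al. [6]. With purely additive error and fixed privacy parameters, even counting arrivals requires root-mean-square error $\Omega(\ln n)$ and maximum error $\Omega(\ln^{3/2}n)$ [16, 17, 18]. Theorem 1 avoids these bounds because a shaper can use proportional slack and tolerate occasional shortfalls.

Jain et al. [19] count users who switch on and off $w$ times with error about $\sqrt w$, up to logarithms. Our flows may switch in every round. Ghazi et al. [20] showed that multiplicative slack reduces the dependence on depth for subtree counts. Proposition 1 obtains a related effect for online path sums.

**Delays and slowdown.** Random delays for spreading load are classical, notably in the work of Leighton, Maggs and Rao [4]. Our random speeds provide such a delay at every scale. Predictive mitigation [15] uses growing epochs to bound timing leakage by a polylogarithmic number of bits. It does not provide DP for each flow.

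**Proof techniques.** Our frames form a Whitney decomposition. Appendix A uses the Bellman function method of dyadic harmonic analysis [21]. The attack in Appendix D is the fingerprinting method [7, 8], with the row duplication of Steinke and Ullman [9]. In that appendix, only the reduction from shaping is new.

## 7 Conclusion

For self-clocked flows, a small slowdown reduces the length dependence of shared padding from $\sqrt n$ to $\sqrt{\ln n}$. In the range of Theorem 1, no online shaper does substantially better.

The results are theoretical. The constants are large, we have not implemented the shapers, and flows with hard real-time deadlines do not benefit. It remains open whether the bound of Theorem 1 can be combined with the one-slot delay of Theorem 3, and whether the factor $\ln^2L$ is needed.

## A Proof of the Capacity Bounds (Proposition 1)

**Balances are bounded.** Let $\bar\sigma_I$ be the mean balance of the two children of $I$, with $\bar\sigma_I=0$ at level 0. Then
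$$\sigma_I=w_I-c_I+\bar\sigma_I.\tag{5}$$
Put $e_I=d_I-c_I$. By (3), $e_I\in[0,2q]$ whenever $d_I\ge0$.

We show by induction on the level that $\bar\sigma_I\in[0,2q]$. Suppose this holds for a left interval $I_0$ and its right sibling $I_1$. Since $d_{I_0}=w_{I_0}\ge0$,
$$\sigma_{I_0}=e_{I_0}+\bar\sigma_{I_0}\in[0,4q].$$
Hence $d_{I_1}\ge w_{I_1}\ge0$, and
$$\sigma_{I_1}=e_{I_1}+\bar\sigma_{I_1}-\sigma_{I_0}\in[-4q,4q].$$
The mean of these two balances is $(e_{I_1}+\bar\sigma_{I_1})/2\in[0,2q]$. This completes the induction. It also proves that $w_I\le d_I\le c_I+2q$ for every $I$.

**Part (a).** We claim that $\sum_{t\in Q}\sum_{i<j}(w_i(t)-c_i(t))\ge0$ for every prefix $Q$ of a dyadic interval of level $j\le J+1$. This is trivial for $j=0$. Otherwise, let $I_0$ and $I_1$ be the interval's children.

If $Q\subseteq I_0$, induction shows that the sum is at least $|Q|e_{I_0}\ge0$. If $Q=I_0\cup Q'$ for a prefix $Q'$ of $I_1$, the sum is at least
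$$|I_0|\sigma_{I_0}+|Q'|(e_{I_1}-\sigma_{I_0})\ge0.$$
Splitting $[0,T)$ into prefixes of level-$(J+1)$ intervals proves (a).

**Part (b).** Let $\theta=g/(8q)$ and $\varphi(s)=s-\theta s^2$. On $[-4q,4q]$ we have $|\varphi'|\le1+g$, so
$$\theta(\varphi')^2+\varphi''\le\theta\big((1+g)^2-2\big)\le0.$$
Thus $e^{\theta\varphi}$ is concave on that interval. By (5) and $|\sigma_I+\bar\sigma_I|\le8q$,
$$\varphi(\sigma_I)-\varphi(\bar\sigma_I)\ge(w_I-c_I)-g|w_I-c_I|\ge(1-g)w_I-(1+g)c_I.\tag{6}$$

For $I$ of level $j$, define
$$X_j(t)=\sum_{i\le j}\big((1-g)w_i(t)-(1+g)c_i(t)\big),\qquad\Phi_I=\frac1{|I|}\sum_{t\in I}e^{\theta X_j(t)}.$$
We claim that $\Phi_I\le e^{\theta\varphi(\sigma_I)}$. Indeed, $\Phi_I$ equals $e^{\theta((1-g)w_I-(1+g)c_I)}$ times the mean of $\Phi$ over the children, where this mean is read as 1 at level 0. By induction and concavity, the mean is at most $e^{\theta\varphi(\bar\sigma_I)}$. Inequality (6) gives the claim. In particular, $\Phi_I\le e^{g/2}\le2$.

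Since $(1-g)(1+3g)\ge1+g$, every slot counted in (b) has $X_j(t)>(1-g)A/2\ge A/4$. By Markov's inequality, the fraction of such slots is at most $2e^{-\theta A/4}\le u/2$. ∎

## B Proof that Groups Rarely Fail (Proposition 3)

**One step.** For fixed $r$, the difference $V_I(r)-w_I$ is a sum of $m_I$ independent terms. Each lies in an interval of length 2 and has mean at most $-g$, by Lemma 2. Hoeffding's lemma gives
$$\mathbb E\,e^{g(V_I(r)-w_I)}\le e^{-g^2m_I/2}.\tag{7}$$

**One slot.** Let $\mathcal G_I$ be the σ-algebra generated by the noise of the proper subintervals of $I$ and the clocks of their members. The reservations, capacities and actions of these subintervals are $\mathcal G_I$-measurable, by (3) and Step 3. So is the set of slots in which $I$ is open. The frames of a flow are disjoint, so the clocks of the members of $I$ are independent of $\mathcal G_I$.

Fix $t\in I$, and let $j$ be the level of $I$. If the group is large, then $b_j(t)\le w_I$. If it is small, it loses only closed slots. Its current step $r$ is then $\mathcal G_I$-measurable, where we take $r=0$ if it has finished, and $b_j(t)\le V_I(r)$. In both cases, using (7) in the second,
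$$\mathbb E\big[e^{g(b_j(t)-w_I)}\mid\mathcal G_I\big]\le1.$$
Conditioning level by level gives $\mathbb E\exp\big(g\sum_{i<j}(b_i(t)-w_i(t))\big)\le1$. Therefore
$$\Pr\Big[\sum_{i<j}\big(b_i(t)-w_i(t)\big)>A/2\Big]\le e^{-gA/2}\le\beta u/4.\tag{8}$$

**One group.** Every slot that the normal action loses, or would lose at the moment of failure, is of one of three kinds.

1. It satisfies $\sum_{i<j}(w_i(t)-(1+3g)c_i(t))>A/2$. By Proposition 1(b), applied to the children of $I$, there are at most $u|I|/2$ such slots. There are none if $j=0$.
2. The event in (8) occurs. The expected number of such slots is at most $\beta u|I|/4$.
3. It is open, the group is large, and the current step has volume above $w_I$. By (7), a given step has such a volume with probability at most $e^{-g^2M/2}=\beta gu/2$. It then loses at most $m_I/w_I\le1/(2g)$ open slots. The expected total is at most $\beta u|I|/4$.

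Failure requires more than $u|I|$ of these slots, and hence more than $u|I|/2$ of the last two kinds. By Markov's inequality, this has probability at most $\beta$. ∎

## C Proof for Timing-Aware Flows (Theorem 3)

**Latency.** The speed $v=e^{-\xi_f}$ lies in $(1/2,1]$. The clock therefore advances by at most one per slot and never stalls twice in a row. Round $k$ completes at an age $x<(k+1)/v\le(1+\eta)(k+1)$. Its lag is an integer below $1+\eta(k+1)$, and so is at most $\lceil\eta(k+1)\rceil$.

**Privacy.** Fix all clocks and all application coins. Each flow's behavior is then fixed and does not depend on the other flows. Adding a flow $f$ changes at most $N$ reservations and at most $3n$ values $U_t$. It changes $E_t$ only in the at most four epochs that meet $[s_f,s_f+3n)$. Every change is at most 2.

By composition, the array $(w_I+z_I)$, the array $(U_t+z'_t)$ and the alarms are jointly $(\varepsilon,\delta/2)$-indistinguishable. The same holds for $\hat y$. Outside those four epochs, $U_t$ agrees in both runs, so taking the maximum with it is post-processing.

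By the choice of $B$, all $n+1$ Laplace variables of an epoch have magnitude below $B/8$, except with probability $\delta/(100n)$. When they do, $E_t\le B$ before the alarm, and hence $\hat y_t\ge U_t$ throughout the epoch. So within the four epochs, $y$ differs from $\hat y$ with probability at most $\delta/8$. Apply the rule for rare changes, and then average over the clocks and coins.

**Overhead.** Now let the flows be self-clocked. Let $x'$ be an age within a frame that starts at age $x$. Given $\phi_f$, passing from $\pi_f(x)$ to $\pi_f(x')$ amounts to shifting $\xi_f$ by at most $h$. On the overlap of the two supports, this changes its density by a factor of at most $e^{\kappa h}=e^g$. The mass within $h$ of a given endpoint is at most $\kappa h\,e^{\kappa h-\kappa g}\le\tau$. Hence
$$\mathbb E\,a_f(\pi_f(x'))\le e^g\,\mathbb E\,a_f(\pi_f(x))+\tau,\tag{9}$$
and the same holds with $x$ and $x'$ exchanged.

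In particular, $\mathbb EU_t\le e^g\,\mathbb EW_t$. Both $U_t$ and $W_t$ are sums of independent terms, which lie in $[0,1]$ and $[0,2]$ respectively. By Chernoff bounds, for $r>0$, each of the events
$$U_t>(1+g)\mathbb EU_t+r\qquad\text{and}\qquad W_t<(1-g)\mathbb EW_t-r$$
has probability at most $e^{-gr/3}$. Since $(1+g)e^g\le(1+4g)(1-g)$, it follows that $\Pr[E_t>3r]\le2e^{-gr/3}$.

Thus $\mathbb E\max(E_t,0)=O(1/g)$. Also, $E_t\le B/4$ throughout an epoch except with probability $1/n$. An epoch therefore has an alarm with probability at most $2/n$.

Given the speed $v$, the uniform phase makes each clock value last exactly $1/v\le e^{2g}$ slots in expectation. We also have $\pi_f(x)\le x$. The reversed form of (9) and Lemma 1 now give
$$\sum_{t<T}\mathbb EW_t\le e^{3g}P_T+6\tau R_T.$$
In every slot,
$$y_t\le(1+4g)W_t+\max(E_t,0)+3(J+1)q+B+2q'\,\mathbf 1\{\text{alarm}\}.$$
We have $(1+4g)e^{3g}\le1+\eta$ and $6(1+4g)\tau\le\gamma$. Put $\Lambda=\ln(n/(\gamma\delta))$. Then $N=O(\Lambda^2/\eta^2)$ and $q=O(\Lambda^{3/2}/(\eta\varepsilon))$. The last four terms have total expectation
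$$O\big(1/g+Jq+B+q'/n\big)=O\big(\Lambda^{5/2}/(\eta\varepsilon)\big).$$
This proves Theorem 3. ∎

## D Proof of the Lower Bound (Proposition 6)

Set $\nu=\lfloor\sqrt{K/L}/13\rfloor\ge1$, $G=\lfloor L/(4\varepsilon)\rfloor\ge1$ and $m=\nu G$. Then $m=\Omega(\sqrt{KL}/\varepsilon)$. We assume $\alpha\le m/25$ and derive a contradiction.

**The workload.** An *episode* is generated as follows.

1. Draw independent uniform biases $p_1,\dots,p_K\in[0,1]$.
2. Draw a $\nu\times K$ matrix with independent entries $X_{ik}\sim\operatorname{Bernoulli}(p_k)$.
3. Independently draw $H\in\{1,\dots,K\}$ with $\Pr[H\ge k]=\lambda_1/\lambda_k$.
4. For each row $i$, start $G$ flows of $n_H$ rounds. Their rounds with index in $[n_{k-1},n_k)$ have size $X_{ik}$.

These flows finish within $n_H+\lfloor\lambda_H/100\rfloor\le1.01n_H$ slots, after which an independent episode begins. Note that $\mathbb E\,n_H=K\lambda_1$.

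**The shaper estimates column means.** Let $\bar X_k$ be the mean of column $k$. For $k\le H$, let $mZ_k$ be the average output over slots $[n_{k-1},n_k)$ of the episode. At least 99% of the rounds of block $k$ must be transmitted within these slots. Hence $Z_k\ge0.99\bar X_k$.

Apply (1) to a long sequence of episodes, so that any additive constant is negligible. Since $\gamma+1.01\alpha/m<0.061$, some episode in the sequence satisfies
$$\mathbb E\sum_{k\le H}\lambda_k(Z_k-\bar X_k)\le0.061K\lambda_1.\tag{10}$$

Let $\mathbb E^\ast$ refer to the experiment that runs the earlier episodes as before and then runs this episode with $H=K$. The shaper is online, so it cannot distinguish the values $H\ge k$ before slot $n_k$ of the episode. The left side of (10) therefore equals $\lambda_1\sum_k\mathbb E^\ast(Z_k-\bar X_k)$. As $Z_k-\bar X_k\ge-0.01$,
$$\frac1K\sum_k\mathbb E^\ast|Z_k-\bar X_k|\le0.081<\frac1{12}.\tag{11}$$

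**Accuracy forces correlation.** Define
$$F_k=2\min(Z_k,1)-1,\qquad Y_k=2\bar X_k-1,\qquad S_i=\sum_kF_k(X_{ik}-p_k).$$
The column sum $\nu\bar X_k$ is uniform on $\{0,\dots,\nu\}$, so $\mathbb E^\ast Y_k^2=(\nu+2)/(3\nu)$. Given the matrix, the output is independent of $p_k$, and $p_k$ has mean $(\nu\bar X_k+1)/(\nu+2)$. Hence
$$\mathbb E^\ast\Big[F_k\sum_i(X_{ik}-p_k)\Big]=\frac\nu{\nu+2}\,\mathbb E^\ast[F_kY_k]\ge\frac13-\mathbb E^\ast|F_k-Y_k|.$$
Summing over $k$ and using (11) gives $\sum_i\mathbb E^\ast S_i\ge K/6$.

**Privacy limits correlation.** Run the shaper with row $i$ redrawn from the same biases, but compute $S_i$ with the original row. That row is now independent of $F$, given the biases. By Hoeffding's inequality, the score exceeds $\sqrt{KL}$ with probability at most $e^{-2L}=\delta^2$.

Redrawing a row takes at most $2G$ additions and removals of flows. We have $e^{2G\varepsilon}\le\delta^{-1/2}$ and
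$$2Ge^{2G\varepsilon}\delta\le\frac{L\delta^{1/2}}{2\varepsilon}\le\frac{Le^{-L/4}}{2K}\le\frac1K.$$
By group privacy, the true score exceeds $\sqrt{KL}$ with probability at most $\delta^{3/2}+1/K\le2/K$. Since $S_i\le K$,
$$\mathbb E^\ast S_i\le\sqrt{KL}+2\le2\sqrt{KL}.$$
It follows that $K/6\le2\nu\sqrt{KL}$, that is, $\nu\ge\sqrt{K/L}/12$. This contradicts the choice of $\nu$. ∎
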